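\documentclass[a4paper,12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[theorem]{Definition}
\newtheorem{alg}[theorem]{Algorithm}
\newtheorem{asm}[theorem]{Assumption}
\newtheorem{exm}[theorem]{Example}
\newtheorem{rem}[theorem]{Remark}

\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{{\rm Id}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rms}[1]{\|#1\|_{\rm rms}}
\newcommand{\Solve}{\textup{\textsc{Solve}}}
\newcommand{\Refine}{\textup{\textsc{Refine}}}
\allowdisplaybreaks

\title{A strongly convergent variance reduced splitting algorithm that is optimal in each of its three oracles}
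\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study the inclusion $0\in(A+B+C)x$ in a real Hilbert space, where $A$ is maximally monotone, $C$ is $\beta$-cocoercive, and $B=\sum_{i=1}^NB_i$ is monotone, $L_B$-Lipschitz and $L$-Lipschitz in mean. Qin, Zhang, Dong and Rassias proved that a variance reduced forward-backward-half forward method converges weakly almost surely on this problem. Under the same assumptions, we give an algorithm that converges strongly almost surely to the solution nearest to the starting point. If that solution is at distance $R$, the algorithm reaches residual $\eps$ with, in expectation, $O(1+L_BR/\eps+\sqrt{R/(\beta\eps)})$ resolvents of $A$, $O(N+\min\{\sqrt NL,NL_B\}R/\eps)$ evaluations of the $B_i$, and $O(1+R/(\beta\eps))$ evaluations of $C$. The last count drops to its square root when $C$ is a gradient. We prove that no randomized method improves any of these counts by more than an absolute factor, even if the other two oracles are free. Linear convergence is obtained under an error bound.
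\end{abstract}

\section{Introduction and preliminaries}

Let $\Hs$ be a separable real Hilbert space. This paper concerns the problem
\begin{equation}\label{PROB}
\mbox{find } x\in\Hs \mbox{ such that } 0\in(A+B+C)x,\qquad B=\sum_{i=1}^NB_i .
\end{equation}
Here $A:\Hs\to2^{\Hs}$ is maximally monotone, $B:\Hs\to\Hs$ is monotone and $L_B$-Lipschitz, and $C:\Hs\to\Hs$ is $\beta$-cocoercive. Constrained convex programs, saddle point problems and variational inequalities can be written in this form \cite{FBHF,AM}. An algorithm sees the problem through three oracles: the resolvent $J_{\gamma A}=(\Id+\gamma A)^{-1}$, a component $B_i$, and $C$. These may be, for instance, a projection, one row of a constraint matrix, and the gradient of a loss over a whole data set. Their prices are unrelated, so we count the three kinds of calls separately.

Brice\~no-Arias and Davis \cite{FBHF} introduced the forward-backward-half forward method for \eqref{PROB}. It evaluates the full sum $B$ twice per iteration. To avoid this, Qin, Zhang, Dong and Rassias \cite{QZDR} combined it with the variance reduction of Alacaoglu and Malitsky \cite{AM}. Given an unbiased oracle $B_\xi$ that is $L$-Lipschitz in mean, their algorithm VRFBHF reads
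\begin{equation}\label{VRFBHF}
\left\{
\begin{array}{l}
y^k=J_{\gamma A}\big(\lambda x^k+(1-\lambda)w^k-\gamma(B+C)w^k\big),\\[1mm]
x^{k+1}=y^k-\gamma(B_{\xi_k}y^k-B_{\xi_k}w^k),\\[1mm]
w^{k+1}=x^{k+1}\mbox{ with probability }p,\mbox{ and }w^{k+1}=w^k\mbox{ otherwise.}
\end{array}\right.
\end{equation}
Their main theorem says that, for a suitable $\gamma$, the sequence $x^k$ converges weakly almost surely to some solution. It gives no rate. They also prove a linear rate under strong monotonicity. Variants with momentum or reflected steps appear in \cite{QTP,TN}.

Rates for such problems are usually stated for the residual
\[
\res(x)=\dist(0,Ax+Bx+Cx),
\]
in terms of the distance $R$ from the starting point to the solution set. Deterministic anchored methods reach residual $\eps$ in $O(1+(L_B+\beta^{-1})R/\eps)$ iterations, each with a full evaluation of $B+C$ \cite{COZ}. For $C=0$ in finite dimension, Cai, Alacaoglu and Diakonikolas \cite{CAD} needed $N+\sqrt NLR/\eps$ component evaluations up to logarithmic factors. Zhou \cite{Zhou} recently removed the logarithms, with the same bound on the number of resolvents. He proved that this component count is optimal among linear-span methods, and left the case of unrestricted methods open. His method applies to \eqref{PROB} if $C$ is added to every sample.

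Separate counts for different operators are the subject of sliding methods \cite{LO,KB,Pod}. These results concern gap functions or strongly monotone problems, and do not use variance reduction. The methods of \cite{LO,KB} perform a projection in every innermost step. Resolvent calls can be saved by mini-batching \cite{KBS}, or by the random skipping of ProxSkip \cite{ProxSkip}. Skipping has been developed further for convex minimization \cite{RandProx,MYR} and for distributed variational inequalities under a cocoercivity condition \cite{ZCSL}.

In this paper we determine the complexity of \eqref{PROB} for each oracle, and show that one algorithm attains all three complexities at once. Put $\Lambda=\min\{\sqrt NL,NL_B\}$. Let $\omega=1/2$ if $C$ is known to be the gradient of a convex function, and $\omega=1$ otherwise. Define
\begin{equation}\label{Q}
Q_A(t)=1+L_Bt+\sqrt{t/\beta},\qquad Q_B(t)=N+\Lambda t,\qquad Q_C(t)=1+(t/\beta)^{\omega}.
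\end{equation}
Under the assumptions of \cite{QZDR}, our algorithm converges strongly almost surely, and reaches residual $\eps$ at the costs \eqref{Q} with $t=R/\eps$ (Theorem \ref{the1}). It needs neither $R$ nor $\eps$ as input. Under an error bound, its restarted version converges linearly (Theorem \ref{the2}). Each of the three costs is necessary for arbitrary randomized methods (Theorem \ref{the3}); in particular, the linear-span restriction of \cite{Zhou} is removed.

\begin{table}[ht]
\centering\small
\begin{tabular}{lccc}
\toprule
 & resolvents of $A$ & components $B_i$ & evaluations of $C$\\
\midrule
VRFBHF \cite{QZDR} & \multicolumn{3}{c}{weak almost sure convergence, no rate stated}\\
Anchoring \cite{COZ} & $1+(L_B+\beta^{-1})t$ & $N+N(L_B+\beta^{-1})t$ & $1+(L_B+\beta^{-1})t$\\
Zhou \cite{Zhou} & \multicolumn{3}{c}{$N+\sqrt N(L+\beta^{-1})t$ for each oracle}\\
Theorems \ref{the1}, \ref{the3} & $1+L_Bt+\sqrt{t/\beta}$ & $N+\Lambda t$ & $1+(t/\beta)^\omega$\\
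\bottomrule
\end{tabular}
\caption{Calls needed for residual $\eps$ in \eqref{PROB}, up to absolute factors, with $t=R/\eps$.}\label{tab}
\end{table}

The gains in Table \ref{tab} are polynomial. Suppose, for example, that $Lt=L_Bt=\sqrt N$ and $t/\beta=N$. The counts are then $(N,N^2,N)$ for \cite{COZ} and $(N^{3/2},N^{3/2},N^{3/2})$ for \cite{Zhou}, while ours are $(\sqrt N,N,N^\omega)$. Even for $C=0$, we keep the optimal component count of \cite{Zhou} and divide its resolvent bound by a factor of order at least $\sqrt N$.

We now fix notation and collect the facts used below. The symbol $\to$ denotes strong convergence, $P_Z$ is the projection onto a closed convex set $Z$, and $N_Z$ is its normal cone. For a random vector or scalar $X$ we write $\rms{X}=(\E\|X\|^2)^{1/2}$. All constants hidden in $O(\cdot)$ are absolute.

\begin{dfn}
An operator $M:\Hs\to2^{\Hs}$ is $\sigma$-strongly monotone if $\langle u-v,x-y\rangle\ge\sigma\|x-y\|^2$ whenever $u\in Mx$ and $v\in My$. It is monotone if this holds with $\sigma=0$, and maximally monotone if in addition it has no proper monotone extension. An operator $C:\Hs\to\Hs$ is $\beta$-cocoercive if $\langle Cx-Cy,x-y\rangle\ge\beta\|Cx-Cy\|^2$ for all $x,y$. Such an operator is $\beta^{-1}$-Lipschitz.
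\end{dfn}

\begin{lem}[{\cite[Theorem 23.44]{BC}}]\label{path}
Let $M$ be maximally monotone with $\zer M\neq\emptyset$, and let $x^0\in\Hs$. Then the unique zero of $M+\mu(\Id-x^0)$ converges strongly to $P_{\zer M}x^0$ as $\mu\downarrow0$.
\end{lem}

\begin{lem}[{\cite[Theorem 18.15]{BC}}]\label{BH}
If $h$ is convex and $\nabla h$ is $\beta^{-1}$-Lipschitz, then for all $u,v\in\Hs$,
\[
\frac\beta2\|\nabla h(u)-\nabla h(v)\|^2\le h(u)-h(v)-\langle\nabla h(v),u-v\rangle\le\frac1{2\beta}\|u-v\|^2 .
\]
\end{lem}

Section \ref{main} presents the algorithm and proves its strong convergence, its linear convergence and the lower bounds. Section \ref{appl} works out the costs for a constrained least squares problem.

\section{Main Results}\label{main}

We work in the setting of \cite{QZDR}.

\begin{asm}\label{CON}
\begin{itemize}
\item[(i)] $A$ is maximally monotone.
\item[(ii)] $B$ is monotone and $L_B$-Lipschitz. There is a random index $\xi\in\{1,\dots,N\}$ and an oracle $B_\xi$, costing one component evaluation, such that
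\[
\E[B_\xi u]=Bu,\qquad \E\|B_\xi u-B_\xi v\|^2\le L^2\|u-v\|^2\qquad\forall u,v\in\Hs .
\]
Here $0<L_B\le L$.
\item[(iii)] $C$ is $\beta$-cocoercive.
\item[(iv)] The set $Z=\zer(A+B+C)$ is nonempty.
\end{itemize}
\end{asm}

By Jensen's inequality one can always take $L_B=L$, so the constant $L_B$ adds no hypothesis. The components need not be monotone. Uniform sampling means that $\xi$ is uniform and that the oracle returns $NB_i$ when $\xi=i$.

If $L>\sqrt NL_B$, sampling does not pay. In that case we regard $B$ as a sum with a single term, and run the algorithms below with $(N,L,B_\xi)$ replaced by $(1,L_B,B)$. In both cases, a bound of $O(\sqrt NL/\nu)$ oracle calls in the analysis amounts to $O(\Lambda/\nu)$ evaluations of the original components.

Set
\[
F=B+C,\qquad \bar\mu=\max\{L_B,\beta^{-1}\},\qquad \theta=1/160 .
\]
All subproblems will ask for the zero of an operator
\begin{equation}\label{M}
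M_{x,g,\nu}\,y=Ay+g+Fy-Fx+\nu(y-x),\qquad x,g\in\Hs,\ \nu>0 .
\end{equation}
At level $\nu$ we ignore any operator whose Lipschitz constant is small compared with $\nu$:
\[
(B^\nu,B^\nu_\xi)=\begin{cases}(B,B_\xi),&L_B>\theta\nu,\\(0,0),&\mbox{otherwise,}\end{cases}\qquad
C^\nu=\begin{cases}C,&\beta^{-1}>\theta\nu,\\0,&\mbox{otherwise.}\end{cases}
\]
We estimate $Fu-Fv$ by the vector $D_\nu(u,v)$ defined as follows. With $b=\lceil L^2/(\theta\nu)^2\rceil$ and fresh independent copies $\xi_1,\dots,\xi_b$ of $\xi$,
\[
D_\nu(u,v)=C^\nu u-C^\nu v+\begin{cases}\frac1b\sum_{l=1}^b(B^\nu_{\xi_l}u-B^\nu_{\xi_l}v),&b<N,\\[1mm] B^\nu u-B^\nu v,&b\ge N.\end{cases}
\]

The basic routine is a version of \eqref{VRFBHF} in which each operator has its own step-size and is called at its own frequency. At level $\nu$ it runs in \emph{accelerated mode} if $\omega=1/2$ and $\beta\nu\le1$, and in \emph{plain mode} otherwise. Its parameters are
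\begin{gather*}
T=\frac5{\theta^2\nu},\qquad \rho=\max\Big\{\frac1T,\frac L{\sqrt N}\Big\},\qquad t_A=\frac1{\nu+L_B+\sqrt{\nu/\beta}},\qquad t_B=\frac\rho{L^2},\\
K=\Big\lceil2\Big(\frac T{t_A}+\frac T{t_B}+n_C+\rho T\Big)\Big\rceil,\qquad
\gamma_k=\frac{T(2k-1)}{K^2},\qquad \Gamma_k=\beta+\frac{Tk^2}{K^2},\qquad q_k=\rho\gamma_k,
\end{gather*}
where
\[
(n_C,\ t_k,\ \alpha_k)=\begin{cases}\big(4T/\beta,\ \ \beta/4,\ \ 1\big)&\mbox{in plain mode,}\\[1mm]
\big(4\sqrt{T/\beta},\ \ \tfrac12\sqrt{\beta\Gamma_k},\ \ t_k/\Gamma_k\big)&\mbox{in accelerated mode.}\end{cases}
\]
Note that $\Gamma_k-\Gamma_{k-1}=\gamma_k\le2T/K$ and $\sum_{k=1}^K\gamma_k=T$. In accelerated mode $t_k\ge k\sqrt{\beta T}/(2K)$, so $\gamma_k/t_k\le n_C/K$. Hence in both modes, for $1\le k\le K$,
\begin{equation}\label{prob}
q_k\le1,\qquad \frac{\gamma_k}{t_A}+\frac{\gamma_k}{t_B}+\frac{\gamma_k}{t_k}\le1,\qquad \sum_{l=1}^K\frac{\gamma_l}{t_l}\le n_C .
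\end{equation}

\medskip\hrule
\begin{alg}\label{ALG1} $\Solve(x,g,\nu)$
\begin{enumerate}\itemsep0pt
\item If $\theta\nu\ge\bar\mu$, return $J_{A/\nu}(x-g/\nu)$. Otherwise let $u_1=v_1=w_1=x$ and $a_1=-g$.
\item {\bf for} $k=1,\dots,K$ {\bf do}
\item \quad $\bar u_k=(1-q_k)u_k+q_kw_k$
\item \quad $y_k=(1+\gamma_k\nu)^{-1}\big[\bar u_k-\gamma_k(a_k+g+B^\nu w_k-B^\nu x+C^\nu v_k-C^\nu x-\nu x)\big]$
\item \quad Let $(u_{k+1},a_{k+1},v_{k+1})=(y_k,a_k,v_k)$, except for the changes made by at most one of the following mutually exclusive random moves:
\begin{itemize}\itemsep0pt
\item[(A)] with probability $\gamma_k/t_A$,\\ $u_{k+1}=J_{t_AA}(y_k+t_Aa_k)$ and $a_{k+1}=a_k+(y_k-u_{k+1})/t_A$;
\item[(B)] with probability $\gamma_k/t_B$, for a fresh copy $\xi_k$ of $\xi$,\\ $u_{k+1}=y_k-t_B(B^\nu_{\xi_k}y_k-B^\nu_{\xi_k}w_k)$;
\item[(C)] with probability $\gamma_k/t_k$,\\ $v_{k+1}=(1-\alpha_k)v_k+\alpha_ky_k$ and $u_{k+1}=y_k-t_k(C^\nu v_{k+1}-C^\nu v_k)$.
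\end{itemize}
\item \quad If $LT>\sqrt N$, let $w_{k+1}=u_k$ with probability $q_k$. In all other cases $w_{k+1}=w_k$.
\item {\bf end for}
\item In accelerated mode return $v_{K+1}$. In plain mode return $y_k$, where $k$ is drawn independently with probabilities $\gamma_k/T$.
\end{enumerate}
\end{alg}
\hrule\medskip

The vectors $B^\nu w_k-B^\nu x$ and $C^\nu v_k$ are stored, and are recomputed only when $w_k$ or $v_k$ is updated. The second routine turns a small distance into a small residual.

\medskip\hrule
\begin{alg}\label{ALG2} $\Refine(x,g,\mu)$
\begin{enumerate}\itemsep0pt
\item Let $x_0=x$, $g_0=g$, $\nu_j=2^j\mu$, and let $m\ge0$ be the least integer with $\theta\nu_m\ge\bar\mu$.
\item {\bf for} $j=0,\dots,m$ {\bf do}
\item \quad $x_{j+1}=\Solve(x_j,g_j,\nu_j)$
\item \quad $g_{j+1}=g_j+D_{\nu_j}(x_{j+1},x_j)+\nu_j(x_{j+1}-x_j)$
\item {\bf end for}
\item Return $(x_{m+1},-g_{m+1})$.
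\end{enumerate}
\end{alg}
\hrule\medskip

The main algorithm follows the Tikhonov path centered at the starting point.

\medskip\hrule
\begin{alg}\label{ALG} {\bf Multirate variance reduced splitting}
\begin{enumerate}\itemsep0pt
\item {\bf Input:} $x^0\in\Hs$. Compute $Fx^0$, and let $\mu_n=2^{1-n}\bar\mu$.
\item {\bf for} $n=1,2,\dots$ {\bf do}
\item \quad $g^n=Fx^0+D_{\mu_n}(x^{n-1},x^0)+\mu_n(x^{n-1}-x^0)$
\item \quad $(x^n,a^n)=\Refine(x^{n-1},g^n,\mu_n)$
\item {\bf end for}
\end{enumerate}
\end{alg}
\hrule\medskip

\begin{rem}
Several ingredients are borrowed. Steps 3 and 6 and move (B) of Algorithm \ref{ALG1} come from \cite{AM,QZDR}. Move (A) is the step of ProxSkip and RandProx \cite{ProxSkip,RandProx}. Evaluating a gradient at a randomly updated running average, as in the accelerated move (C), goes back to Lan and Zhou \cite{LZ}. Doubling the regularization in Algorithm \ref{ALG2} is the recursive regularization of \cite{AZ,CL}, and carrying the estimate $g_j$ between its stages is Zhou's device \cite{Zhou}. Replacing an operator by a stored value is common in sliding methods \cite{LO,KB,Pod}. What we add is a Lyapunov function under which the three frequencies can be chosen independently, and an analysis in the metric \eqref{metric}, which lets all three counts pass through both regularization loops without logarithmic loss.
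\end{rem}

\begin{rem}
The theorems below concern Algorithm \ref{ALG} and say nothing new about the iteration \eqref{VRFBHF} itself. The rounds of Algorithm \ref{ALG} grow in length, so its speed must be read in oracle calls and not in $n$. It can be run with a constant number of stored vectors, by drawing the index in step 8 of Algorithm \ref{ALG1} in advance. The absolute constants are large, and we have not tried to optimize them.
\end{rem}

\subsection{The strong almost sure convergence}

We measure errors at level $\nu$ in the metric
\begin{equation}\label{metric}
d_\nu(u,v)=\Big(\|u-v\|^2+\frac\beta\nu\|Cu-Cv\|^2\Big)^{1/2},
\end{equation}
which satisfies $d_{2\nu}\le d_\nu\le\sqrt2\,d_{2\nu}$. The operator $A+F$ is maximally monotone \cite[Corollaries 20.28 and 25.5]{BC}, so $M_{x,g,\nu}$ has a unique zero $s$. If $r\in M_{x,g,\nu}\,y$, then monotonicity and cocoercivity give $\nu d_\nu(y,s)^2\le\langle r,y-s\rangle\le\|r\|\,d_\nu(y,s)$. Thus
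\begin{equation}\label{stab}
r\in M_{x,g,\nu}\,y\quad\Longrightarrow\quad d_\nu(y,s)\le\|r\|/\nu .
\end{equation}

We say that a computation has \emph{cost of level $\nu$} if its expected numbers of resolvents, component evaluations and evaluations of $C$ are, respectively,
\begin{equation}\label{cost}
O\big(L_B/\nu+(\beta\nu)^{-1/2}\big),\qquad O(\Lambda/\nu),\qquad O\big((\beta\nu)^{-\omega}\big).
\end{equation}
Every term is a negative power of $\nu$. Therefore costs of levels $\nu,2\nu,4\nu,\dots$ add up to a cost of level $\nu$.

The next three lemmas are stated for deterministic inputs, and will be applied conditionally on the past. Each iterate takes only finitely many values, so all expectations are finite.

\begin{lem}\label{lemD}
The vector $D_\nu(u,v)$ has cost of level $\nu$, and
\[
\rms{D_\nu(u,v)-(Fu-Fv)}\le2\theta\nu\|u-v\| .
\]
If $\theta\nu<\min\{L_B,\beta^{-1},L/\sqrt N\}$, then $D_\nu(u,v)=Fu-Fv$.
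\end{lem}
\begin{proof}
An ignored operator is $\theta\nu$-Lipschitz, and a sampled difference has variance at most $L^2\|u-v\|^2/b$. So each of $B$ and $C$ contributes at most $\theta\nu\|u-v\|$ to the error. Under the last condition nothing is ignored and $b\ge N$.

If $B$ is not ignored, then $L>\theta\nu$, and the number of calls is $2\min\{b,N\}\le2\sqrt{bN}=O(\sqrt NL/\nu)$. If $C$ is not ignored, it is called twice and $(\beta\nu)^{-1}>\theta$.
\end{proof}

\begin{lem}\label{lemS}
Let $0<\nu\le2\bar\mu/\theta$, and let $s$ be the zero of $M_{x,g,\nu}$. Then $x^+=\Solve(x,g,\nu)$ has cost of level $\nu$, and
\[
\rms{d_\nu(x^+,s)}\le4\theta\,d_\nu(x,s).
\]
\end{lem}
\begin{proof}
Replace $B,C$ by $B^\nu,C^\nu$ in \eqref{M} and \eqref{metric}. Let $z$ be the zero of the resulting operator and $\tilde d$ the resulting metric. The main step is to show that
\begin{equation}\label{core}
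\rms{\tilde d(x^+,z)}\le\theta\,\tilde d(x,z).
\end{equation}
If $\theta\nu\ge\bar\mu$, then $B^\nu=C^\nu=0$ and $x^+=z$. So assume $\theta\nu<\bar\mu$. The operators $B^\nu,C^\nu$ satisfy Assumption \ref{CON} (ii) and (iii), and we omit the superscript $\nu$ until \eqref{core} is proved. Let $\E_k$ denote expectation conditional on the first $k-1$ iterations, and put
\[
a^*=-\big(g+Bz-Bx+Cz-Cx+\nu(z-x)\big)\in Az .
\]

Step 4 is equivalent to
\[
\bar u_k-y_k=\gamma_k\big[(a_k-a^*)+(Bw_k-Bz)+(Cv_k-Cz)+\nu(y_k-z)\big].
\]
By step 3,
\begin{align*}
2\langle\bar u_k-y_k,y_k-z\rangle={}&(1-q_k)\big(\|u_k-z\|^2-\|u_k-y_k\|^2\big)\\
&+q_k\big(\|w_k-z\|^2-\|w_k-y_k\|^2\big)-\|y_k-z\|^2 .
\end{align*}
Combining these two identities, we get
\begin{equation}\label{y}
\begin{aligned}
(1+2\gamma_k\nu)\|y_k-z\|^2\le{}&(1-q_k)\|u_k-z\|^2+q_k\|w_k-z\|^2-q_k\|y_k-w_k\|^2\\
&-2\gamma_k\langle(a_k-a^*)+(Bw_k-Bz)+(Cv_k-Cz),y_k-z\rangle .
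\end{aligned}
\end{equation}

Let $\hat u,\hat a$ be the values that move (A) would assign to $u_{k+1},a_{k+1}$, and let $\hat v$ be the value that move (C) would assign to $v_{k+1}$. They are determined by the past. In the three moves, $y_k-u_{k+1}$ equals
\[
t_A(\hat a-a_k),\qquad t_B(B_{\xi_k}y_k-B_{\xi_k}w_k),\qquad t_k(C\hat v-Cv_k),
\]
respectively. For each move, probability times step-size equals $\gamma_k$. Hence
\begin{align*}
\E_k\|u_{k+1}-z\|^2\le{}&\|y_k-z\|^2-2\gamma_k\langle(\hat a-a_k)+(By_k-Bw_k)+(C\hat v-Cv_k),y_k-z\rangle\\
&+\gamma_kt_A\|\hat a-a_k\|^2+\gamma_kt_BL^2\|y_k-w_k\|^2+\gamma_kt_k\|C\hat v-Cv_k\|^2 .
\end{align*}
We add \eqref{y}, and use $\gamma_kt_BL^2=q_k$ and $\langle By_k-Bz,y_k-z\rangle\ge0$. This gives
\begin{equation}\label{u}
\E_k\|u_{k+1}-z\|^2+2\gamma_k\nu\|y_k-z\|^2\le(1-q_k)\|u_k-z\|^2+q_k\|w_k-z\|^2+\mathcal E_A+\mathcal E_C,
\end{equation}
where
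\begin{align*}
\mathcal E_A&=-2\gamma_k\langle\hat a-a^*,y_k-z\rangle+\gamma_kt_A\|\hat a-a_k\|^2,\\
\mathcal E_C&=-2\gamma_k\langle C\hat v-Cz,y_k-z\rangle+\gamma_kt_k\|C\hat v-Cv_k\|^2 .
\end{align*}
We now show that the contribution of each operator telescopes on its own.

\emph{The operator $A$.} We have $\hat a\in A\hat u$ and $y_k=\hat u+t_A(\hat a-a_k)$. Monotonicity gives $\langle\hat a-a^*,y_k-z\rangle\ge t_A\langle\hat a-a^*,\hat a-a_k\rangle$, and so
\begin{equation}\label{EA}
\mathcal E_A\le\gamma_kt_A\big(\|a_k-a^*\|^2-\|\hat a-a^*\|^2\big)=t_A^2\big(\|a_k-a^*\|^2-\E_k\|a_{k+1}-a^*\|^2\big).
\end{equation}

\emph{The reference point of $B$.} If $LT>\sqrt N$, put $\chi_k=1$. Otherwise $w_k=x$ for all $k$ and $\rho T=1$, and we put $\chi_k=\sum_{l=k}^Kq_l$. In both cases $\chi_1=1$, and step 6 yields
\begin{equation}\label{EB}
(1-q_k)\|u_k-z\|^2+q_k\|w_k-z\|^2+\chi_{k+1}\E_k\|w_{k+1}-z\|^2\le\|u_k-z\|^2+\chi_k\|w_k-z\|^2 .
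\end{equation}

\emph{The operator $C$ in plain mode.} Here $\hat v=y_k$ and $t_k=\beta/4$. Put $\Psi_k=\frac{\beta^2}8\|Cv_k-Cz\|^2$. By cocoercivity,
\begin{equation}\label{EC1}
\begin{aligned}
\mathcal E_C&\le-2\gamma_k\beta\|Cy_k-Cz\|^2+\frac{\gamma_k\beta}2\big(\|Cy_k-Cz\|^2+\|Cv_k-Cz\|^2\big)\\
&=\Psi_k-\E_k\Psi_{k+1}-\gamma_k\beta\|Cy_k-Cz\|^2 .
\end{aligned}
\end{equation}

\emph{The operator $C$ in accelerated mode.} Write $C=\nabla h$, and put
\[
H(v)=h(v)-h(z)-\langle Cz,v-z\rangle\ge0,\qquad\Psi_k=2\Gamma_{k-1}H(v_k).
\]
We have $y_k-z=(\hat v-z)+\tau(\hat v-v_k)$ with $\tau=\alpha_k^{-1}-1$. Since $\Gamma_k\ge\beta$, we have $\alpha_k\le1/2$, and so $\tau\beta\ge\beta/(2\alpha_k)=2t_k$. Convexity of $H$ and Lemma \ref{BH} give
\[
\langle C\hat v-Cz,y_k-z\rangle\ge H(\hat v)+\tau\Big(H(\hat v)-H(v_k)+\frac\beta2\|C\hat v-Cv_k\|^2\Big).
\]
Move (C) has probability $\gamma_k/t_k=\gamma_k/(\alpha_k\Gamma_k)$. Therefore
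\begin{equation}\label{EC2}
\begin{aligned}
\mathcal E_C&\le-2\gamma_kH(v_k)-\frac{2\gamma_k}{\alpha_k}\big(H(\hat v)-H(v_k)\big)\\
&=-2\gamma_kH(v_k)-2\Gamma_k\big(\E_kH(v_{k+1})-H(v_k)\big)=\Psi_k-\E_k\Psi_{k+1}.
\end{aligned}
\end{equation}

\emph{Summation.} Define the Lyapunov function
\[
\Phi_k=\|u_k-z\|^2+\chi_k\|w_k-z\|^2+t_A^2\|a_k-a^*\|^2+\Psi_k .
\]
By \eqref{u}--\eqref{EC2},
\begin{equation}\label{lyap}
\E_k\Phi_{k+1}+2\gamma_k\nu\|y_k-z\|^2\le\Phi_k ,
\end{equation}
and in plain mode the term $\gamma_k\beta\|Cy_k-Cz\|^2$ may be added on the left. In both modes $\Psi_1\le\|x-z\|^2$. Moreover,
\[
\|a_1-a^*\|\le(\nu+L_B)\|x-z\|+\|Cx-Cz\|\le\tilde d(x,z)/t_A .
\]
It is this estimate that allows $t_A^{-1}$ to contain $\sqrt{\nu/\beta}$ instead of $\beta^{-1}$. It follows that $\Phi_1\le4\tilde d(x,z)^2$.

In plain mode, summing \eqref{lyap} over $k$ gives
\[
\nu T\,\E\,\tilde d(x^+,z)^2=\nu\sum_{k=1}^K\gamma_k\E\,\tilde d(y_k,z)^2\le4\tilde d(x,z)^2 .
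\]
In accelerated mode, convexity of the squared norm gives
\[
\Gamma_k\E_k\|v_{k+1}-z\|^2\le\Gamma_{k-1}\|v_k-z\|^2+\gamma_k\|y_k-z\|^2 .
\]
We sum this inequality, and use $\beta\|Cv-Cz\|^2\le2H(v)$, \eqref{lyap} and $\beta\nu\le1$, to obtain
\[
\nu\Gamma_K\E\,\tilde d(v_{K+1},z)^2\le\nu\beta\|x-z\|^2+\nu\sum_{k=1}^K\gamma_k\E\|y_k-z\|^2+\E\Psi_{K+1}\le5\tilde d(x,z)^2 .
\]
Since $\nu\Gamma_K\ge\nu T=5/\theta^2$, inequality \eqref{core} holds in both modes.

\emph{Return to the original operators.} If $C$ is ignored, then $(\beta\nu)^{-1}\le\theta$. So in every case $\tilde d\le d_\nu\le\sqrt{1+\theta}\,\tilde d$. The operator $F-B^\nu-C^\nu$ is $2\theta\nu$-Lipschitz, so $M_{x,g,\nu}\,z$ contains a vector of norm at most $2\theta\nu\|z-x\|$. By \eqref{stab}, $d_\nu(z,s)\le2\theta d_\nu(x,z)$, and hence $d_\nu(x,z)\le d_\nu(x,s)/(1-2\theta)$. With \eqref{core}, we conclude that
\[
\rms{d_\nu(x^+,s)}\le\frac{(\sqrt{1+\theta}+2)\theta}{1-2\theta}\,d_\nu(x,s)\le4\theta\,d_\nu(x,s).
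\]

\emph{Cost.} The expected number of resolvents is $1$ or $T/t_A$, so it is $O(1+L_B/\nu+(\beta\nu)^{-1/2})$. The term $1$ is absorbed by the other two because $\nu\le2\bar\mu/\theta$.

The moves (B) use at most $2T/t_B\le2\sqrt NLT$ calls in expectation. If $LT\le\sqrt N$, then $w_k=x$ and no full sum is computed. Otherwise the full sums use at most $N(1+\rho T)\le2\sqrt NLT$ calls in expectation.

Finally, $C$ is called only if $(\beta\nu)^{-1}>\theta$, and then at most $1+n_C$ times in expectation, by \eqref{prob}. This is $O((\beta\nu)^{-\omega})$, because for $\omega=1/2$ plain mode occurs only when $(\beta\nu)^{-1}<1$.
\end{proof}

\begin{lem}\label{lemR}
Let $0<\mu\le\bar\mu$, and let $s$ be the zero of $M_{x,g,\mu}$. Then $(x^+,a^+)=\Refine(x,g,\mu)$ has cost of level $\mu$, satisfies $a^+\in Ax^+$, and
\[
\rms{a^++g+Fx^+-Fx+\mu(x^+-x)}\le\frac\mu4\,d_\mu(x,s).
\]
\end{lem}
\begin{proof}
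We have $\nu_m\le2\bar\mu/\theta$, so the cost follows from Lemmas \ref{lemD} and \ref{lemS}. At $j=m$ both $B$ and $C$ are ignored. Thus $x_{m+1}=J_{A/\nu_m}(x_m-g_m/\nu_m)$ and
\[
a^+=-g_m-\nu_m(x_{m+1}-x_m)\in Ax_{m+1}.
\]

Let $s_j$ be the zero of $M_j=M_{x_j,g_j,\nu_j}$, and put
\[
e_j=\rms{d_{\nu_j}(x_j,s_j)},\qquad\eta_j=D_{\nu_j}(x_{j+1},x_j)-(Fx_{j+1}-Fx_j).
\]
Lemmas \ref{lemS} and \ref{lemD} give
\begin{equation}\label{three}
\rms{d_{\nu_j}(x_{j+1},s_j)}\le4\theta e_j,\qquad\rms{x_{j+1}-x_j}\le2e_j,\qquad\rms{\eta_j}\le4\theta\nu_je_j .
\end{equation}
By step 4 of Algorithm \ref{ALG2}, $M_{j+1}y=M_jy+\eta_j+\nu_j(y-x_{j+1})$. We apply \eqref{stab} to $M_{j+1}$ at the point $s_j$, and find
\[
\rms{d_{\nu_{j+1}}(s_j,s_{j+1})}\le\frac{\rms{\eta_j}+\nu_j\rms{s_j-x_{j+1}}}{2\nu_j}\le4\theta e_j .
\]
Since $d_{\nu_{j+1}}\le d_{\nu_j}$, it follows that $e_{j+1}\le8\theta e_j$. Hence $\nu_je_j\le(16\theta)^j\mu e_0=10^{-j}\mu e_0$.

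Summing step 4 over $j$ shows that
\[
a^++g+Fx^+-Fx+\mu(x^+-x)=-\sum_{j=0}^m\eta_j-\sum_{j=1}^m(\nu_j-\mu)(x_{j+1}-x_j).
\]
By \eqref{three}, the root mean square of the right side is at most $\big(4\theta\cdot\frac{10}9+2\cdot\frac19\big)\mu e_0=\mu e_0/4$.
\end{proof}

\begin{theorem}\label{the1}
Let Assumption \ref{CON} hold, let $R=\dist(x^0,Z)$, and let $(x^n,a^n)$ be generated by Algorithm \ref{ALG}.
\begin{itemize}
\item[\rm(i)] For every $n\ge1$ we have $a^n\in Ax^n$,
\[
\rms{a^n+Bx^n+Cx^n}\le3\mu_nR\qquad\mbox{and}\qquad\rms{x^n-x^0}\le2R .
\]
\item[\rm(ii)] The sequence $x^n$ converges strongly to $P_Zx^0$, almost surely and in mean square. Moreover, $(a^n+Bx^n+Cx^n)/\mu_n\to x^0-P_Zx^0$ almost surely.
\item[\rm(iii)] Let $\eps>0$, and let $n\ge1$ be the first index with $3\mu_nR\le\eps$. Then $\rms{\res(x^n)}\le\eps$. The expected numbers of resolvents, component evaluations and evaluations of $C$ used to compute $x^n$ are, respectively,
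\[
O\big(Q_A(R/\eps)\big),\qquad O\big(Q_B(R/\eps)\big),\qquad O\big(Q_C(R/\eps)\big).
\]
\end{itemize}
\end{theorem}
\begin{proof}
Let $z^n$ be the zero of $G_n=A+F+\mu_n(\Id-x^0)=M_{x^0,Fx^0,\mu_n}$. Monotonicity gives $\langle x^0-z^n,z^n-P_Zx^0\rangle\ge0$, and hence $\|z^n-x^0\|\le R$. Since $\mu_n=2\mu_{n+1}$, monotonicity and cocoercivity also give
\begin{align*}
\frac\beta{\mu_{n+1}}\|Cz^n-Cz^{n+1}\|^2&\le-\langle2(z^n-x^0)-(z^{n+1}-x^0),z^n-z^{n+1}\rangle\\
&=-\frac32\|z^n-z^{n+1}\|^2+\frac12\big(\|z^{n+1}-x^0\|^2-\|z^n-x^0\|^2\big).
\end{align*}
So the numbers $\pi_n=d_{\mu_{n+1}}(z^n,z^{n+1})$ satisfy
\begin{equation}\label{pi}
\sum_{n\ge1}\pi_n^2\le R^2/2 .
\end{equation}

By Lemma \ref{lemR}, $a^n\in Ax^n$. Put
\begin{gather*}
r^n=a^n+Fx^n+\mu_n(x^n-x^0)\in G_nx^n,\qquad\zeta^n=D_{\mu_n}(x^{n-1},x^0)-(Fx^{n-1}-Fx^0),\\
\varrho_n=\rms{r^n}/\mu_n,\qquad\delta_n=\rms{d_{\mu_n}(x^{n-1},z^n)} .
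\end{gather*}
Round $n$ applies $\Refine$ to the operator $M_{x^{n-1},g^n,\mu_n}=G_n+\zeta^n$. By \eqref{stab}, its zero is within $d_{\mu_n}$-distance $\|\zeta^n\|/\mu_n$ of $z^n$. Lemma \ref{lemR} therefore gives $\rms{r^n+\zeta^n}\le\frac14(\mu_n\delta_n+\rms{\zeta^n})$. Also $\rms{d_{\mu_n}(x^n,z^n)}\le\varrho_n$, by \eqref{stab}. Together with Lemma \ref{lemD}, these facts yield
\begin{equation}\label{rec}
\varrho_n\le\frac{\delta_n}4+\frac{5\rms{\zeta^n}}{4\mu_n},\qquad\frac{\rms{\zeta^n}}{\mu_n}\le2\theta(\delta_n+R),\qquad\delta_{n+1}\le\sqrt2\,\varrho_n+\pi_n .
\end{equation}

(i) Since $\mu_1\ge\beta^{-1}$, we have $\delta_1\le\sqrt2R$. If $\delta_n\le2R$, then \eqref{pi} and \eqref{rec} give $\varrho_n\le R/2+3R/64\le0.55R$ and $\delta_{n+1}\le2R$. So both bounds hold for all $n$. In particular $\rms{x^n-x^0}\le\varrho_n+R\le2R$. The residual bound follows from
\begin{equation}\label{resid}
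a^n+Fx^n=r^n-\mu_n(x^n-x^0).
\end{equation}

(ii) By Lemma \ref{lemD}, $\zeta^n=0$ for all $n$ beyond a deterministic index. For these $n$, \eqref{rec} gives $\varrho_n\le\delta_n/4$ and $\delta_{n+1}^2\le\delta_n^2/4+2\pi_n^2$. By \eqref{pi}, $\sum_n\delta_n^2<\infty$, and therefore
\[
\E\sum_{n\ge1}\|r^n\|^2/\mu_n^2=\sum_{n\ge1}\varrho_n^2<\infty .
\]
Thus $r^n/\mu_n\to0$ almost surely and in mean square. Now $\|x^n-z^n\|\le\|r^n\|/\mu_n$ by \eqref{stab}, and $z^n\to P_Zx^0$ by Lemma \ref{path}. This proves the convergence of $x^n$. The second limit follows from \eqref{resid}.

(iii) Computing $Fx^0$ takes $N$ component evaluations and one evaluation of $C$. By Lemmas \ref{lemD} and \ref{lemR}, the first $n$ rounds together have cost of level $\mu_n$. If $n\ge2$, then $1/\mu_n<6R/\eps$, and \eqref{cost} gives the claim. If $n=1$, then $\mu_n=\bar\mu$, and the three costs in \eqref{cost} are $O(1)$, $O(N)$ and $O(1)$.
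\end{proof}

\subsection{Linear convergence}

We next assume that, for some known $\sigma>0$,
\begin{equation}\label{EBound}
\sigma\dist(x,Z)\le\res(x)\qquad\forall x\in\Hs .
\end{equation}
This holds if $A$, $B$, or only the sum $A+B+C$ is $\sigma$-strongly monotone. It also allows $Z$ to contain more than one point.

\begin{theorem}\label{the2}
Let Assumption \ref{CON} and \eqref{EBound} hold, and let $n\ge1$ be the first index with $\mu_n\le\sigma/6$. Put $\bar x^0=x^0$, and let $\bar x^{l+1}$ be the result of $n$ rounds of Algorithm \ref{ALG} started at $\bar x^l$. Then $\bar x^l$ converges strongly almost surely to a $Z$-valued random variable $\bar x$, and
\[
\rms{\bar x^l-\bar x}\le4\cdot2^{-l}\dist(x^0,Z).
\]
Each restart uses, in expectation, $O(Q_A(1/\sigma))$ resolvents, $O(Q_B(1/\sigma))$ component evaluations and $O(Q_C(1/\sigma))$ evaluations of $C$.
\end{theorem}
\begin{proof}
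Let $R_l=\rms{\dist(\bar x^l,Z)}$. We apply Theorem \ref{the1} (i) conditionally on $\bar x^l$. With \eqref{EBound}, it gives $R_{l+1}\le3\mu_nR_l/\sigma\le R_l/2$ and
\[
\rms{\bar x^{l+1}-\bar x^l}\le2R_l\le2^{1-l}R_0 .
\]
Hence $\sum_l\|\bar x^{l+1}-\bar x^l\|<\infty$ almost surely, and summing the tail gives the stated estimate. The limit lies in $Z$ almost surely, because $Z$ is closed and $R_l\to0$. Either $n=1$ or $1/\mu_n<12/\sigma$, so the costs follow as in Theorem \ref{the1} (iii).
\end{proof}

\begin{rem}
Let $B$ be $\sigma$-strongly monotone. The linear rate proved in \cite{QZDR} corresponds to the order of $1/p+L/(\sqrt p\,\sigma)+1/(p\beta\sigma)$ iterations per halving of the error. For $p=1/N$ this means $O(N+\sqrt NL/\sigma+N/(\beta\sigma))$ resolvents and as many component evaluations. Theorem \ref{the2} removes $\beta$ from the component count. It lowers the resolvent count to $O(1+L_B/\sigma+(\beta\sigma)^{-1/2})$.
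\end{rem}

\subsection{Lower bounds}

Fix $N\ge1$, $0<L_B\le L$, $\beta,R,\eps>0$ and $\omega\in\{1/2,1\}$. An \emph{instance} is a finite dimensional problem that satisfies Assumption \ref{CON} with uniform sampling and has $\dist(0,Z)\le R$. If $\omega=1/2$, we also require $C$ to be the gradient of a convex function.

A \emph{method} knows these constants and the dimension. It may ask for $J_{tA}v$, $B_iv$ or $Cv$, where $t>0$, $i$ and $v$ are arbitrary measurable functions of the earlier answers and of an independent random seed. On every instance it must stop almost surely and return a point $x$.

\begin{theorem}\label{the3}
There is an absolute constant $c>0$ with the following property. Suppose that a method achieves $\E\res(x)\le\eps$ on every instance. Then its worst-case expected numbers of resolvents, component evaluations and evaluations of $C$ are at least
\[
c\,Q_A(R/\eps),\qquad c\,Q_B(R/\eps),\qquad c\,Q_C(R/\eps),
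\]
respectively. Each bound holds regardless of the number of calls to the other two oracles.
\end{theorem}

Consequently, whatever prices are assigned to the three oracles, Algorithm \ref{ALG} minimizes the worst-case expected total price up to an absolute factor, without knowing the prices.

The bounds for $A$ and $C$ rest on a lemma about linear systems. For products with a matrix, such statements go back to Nemirovsky \cite{Nem}, and the passage to randomized methods by a random rotation is used in \cite{Chewi,DEM}. We need a version that also allows resolvents, so we give a proof.

\begin{lem}\label{lemK}
Let $K\ge1$ be an integer and $\kappa=1/(36K)$. There are a dimension $d$, a random Hermitian matrix $S$ with spectrum in $E=\{s\in\mathbb R:\kappa\le|s|\le1\}$, and a random $x^*\in\mathbb C^d$ with $\|x^*\|=R/2$, such that the following holds. Suppose that a randomized procedure is given $b=Sx^*$, makes at most $K$ adaptive queries
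\[
(\tau,v)\mapsto S(I-\tau S)^{-1}v,\qquad\tau\in\mathbb C,\ |\tau|\le1/2,\ v\in\mathbb C^d,
\]
and returns $x$. Then $\|x-x^*\|>R/12$ with probability at least $3/4$.
\end{lem}
\begin{proof}
\emph{Polynomials.} Let $q$ be a real polynomial of degree at most $9K$, and let $\|q\|$ be its maximum modulus on $[-1,1]$. Bernstein's inequality gives $|q'(s)|\le9K\|q\|/\sqrt{1-s^2}\le18K\|q\|$ for $|s|\le\kappa$. Hence $\|q\|\le\max_E|q|+\|q\|/2$, and so $|q(0)|\le2\max_E|q|$.

By separation in finite dimension, the functional $q\mapsto q(0)/2$ is a convex combination of functionals $q\mapsto\pm q(s_l)$, with $s_1,\dots,s_m\in E$ and weights $p_1,\dots,p_m$. This identity extends by linearity to complex polynomials. By the Cauchy--Schwarz inequality,
\begin{equation}\label{poly}
\sum_{l=1}^mp_l|q(s_l)|^2\ge\frac14\qquad\mbox{whenever }\deg q\le9K,\ q(0)=1 .
\end{equation}

\emph{Rational functions.} Let $\Pi_k(s)=\prod_{j\le k}(1-\tau_js)$, where $|\tau_j|\le1/2$. On the circle $|s|=3/2$ we have $|1/\Pi_K|\le4^K$. Let $Y$ be the Taylor polynomial of $1/\Pi_K$ at $0$ of degree $8K-1$. Cauchy's estimates show that, on $[-1,1]$,
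\[
|Y\Pi_K-1|\le(3/2)^K\cdot3\cdot4^K(2/3)^{8K}\le1 .
\]
So $|Y|\le2/|\Pi_K|$ there. Applying \eqref{poly} to $PY$, we get
\begin{equation}\label{rat}
\sum_{l=1}^mp_l\Big|\frac{P(s_l)}{\Pi_K(s_l)}\Big|^2\ge\frac1{16}\qquad\mbox{whenever }\deg P\le K+1,\ P(0)=1 .
\end{equation}

\emph{Random rotation.} Let $n=8m(K+1)$, $\mathbb C^d=(\mathbb C^n)^m$, and fix a unit vector $e\in\mathbb C^n$. Put $S_0=\bigoplus_ls_lI_n$ and $x_0^*=\frac R2(\sqrt{p_l}\,e)_{l\le m}$. Take $S=U^*S_0U$ and $x^*=U^*x_0^*$, where $U$ is a Haar unitary matrix. We may assume that exactly $K$ queries $(\tau_k,v_k)$ are made.

We reveal $U$ gradually. First we reveal $b=U^*S_0x_0^*$. For query $k$ we reveal $Uv_k$, and then the answer $U^*S_0(I-\tau_kS_0)^{-1}Uv_k$. At the end we reveal $Uv_{K+1}$, where $v_{K+1}=x$. At each moment $U$ is known on a subspace $W$. Conditionally on everything revealed, it is a Haar distributed unitary map from $W^\perp$ onto $(UW)^\perp$. Thus, if $v_k\notin W$, the new direction in $Uv_k$ can be generated as the normalized projection onto $(UW)^\perp$ of a fresh standard Gaussian vector $g_k\in\mathbb C^d$. We draw $g_k$ also when $v_k\in W$, so that $g_1,\dots,g_{K+1}$ are independent.

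Let $V_l\subset\mathbb C^n$ be the span of the $l$th blocks of these vectors. The space $V=\bigoplus_lV_l$ is invariant under every function of $S_0$. By induction, after $k$ queries,
\[
UW\subset\big\{P(S_0)\Pi_k(S_0)^{-1}S_0x_0^*:\deg P\le k\big\}+V .
\]
The vector $Ux$ lies in the right side for $k=K$. Therefore $U(x^*-x)\in P(S_0)\Pi_K(S_0)^{-1}x_0^*+V$ for some $P$ with $\deg P\le K+1$ and $P(0)=1$. By \eqref{rat},
\[
\|x-x^*\|^2\ge\frac{R^2}{64}\min_l\dist(e,V_l)^2 .
\]
Each $V_l$ is a uniformly random subspace of dimension $K+1$, so $\E\|P_{V_l}e\|^2=1/(8m)$. By Markov's inequality and a union bound, the minimum is at least $1/2$ with probability at least $3/4$. In that case $\|x-x^*\|\ge R/\sqrt{128}>R/12$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the3}]
By Markov's inequality, $\res(x)\le4\eps$ with probability at least $3/4$. Fix one oracle. We call an integer $k\ge0$ \emph{insufficient} if, for some random instance, the event that the method makes at most $k$ calls to this oracle and achieves $\res(x)\le4\eps$ has probability less than $1/2$. In that case the method makes at least $k+1$ calls with probability at least $1/4$. Its worst-case expected count is then at least $(k+1)/4$.

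To prove that $k$ is insufficient, we may stop the method with output $0$ when it attempts call $k+1$. It is enough to treat each summand in \eqref{Q} separately. Operators that are not mentioned in an instance are zero.

\emph{Step 1: the summands $1$ and $N$.} Let $\Hs=\mathbb R$, $\sigma=40\eps/R$ and $Ax=\sigma x$, and let $x^*$ be uniform on $[-R,R]$. Add the constant $-\sigma x^*$ to one operator, so that $\res(x)=\sigma|x-x^*|$. An output independent of $x^*$ has residual at most $4\eps$ with probability at most $1/10$. Adding the constant to $A$ or to $C$ shows that $k=0$ is insufficient for that oracle.

For the components, add the constant to $B_i$ with $i$ uniform, and let $k=\lfloor N/4\rfloor$. The run in which all components answer zero is independent of $(i,x^*)$. The true run differs from it with probability at most $1/4$. Since $1/4+1/10<1/2$, this $k$ is insufficient.

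\emph{Step 2: the other summands of $Q_A$ and $Q_C$.} For $k\ge1$ take $S,x^*,b$ from Lemma \ref{lemK} with $K=3k$. We regard $\mathbb C^d$ as a real Hilbert space, and write $\ii$ for the imaginary unit. One query of the lemma yields $Sv$, or $(I-\tau S)^{-1}v=v+\tau S(I-\tau S)^{-1}v$. In each of the following instances only one oracle depends on $S$ beyond $b$, and a call to it can be simulated by at most three queries.
\begin{itemize}
\item[(a)] Let $B_ix=\ii L_Bx/N$ and $Ax=-\ii L_Bx+\frac{\ii L_B}2(Sx-b)$. Both $A$ and $B$ are affine with skew linear part, and hence maximally monotone. We have
\[
J_{tA}v=\frac{(I-\tau S)^{-1}(v+\ii tL_Bb/2)}{1-\ii tL_B},\qquad\tau=\frac{-\ii tL_B}{2(1-\ii tL_B)},
\]
and $|\tau|\le1/2$ for every $t>0$. Here $\res(x)\ge\frac12L_B\kappa\|x-x^*\|$.
\item[(b)] On $\mathbb C^d\times\mathbb C^d$, let $C(x,y)=(0,y-b/2)/\beta$, which is the gradient of a convex function. Let $A=N_{\mathcal G}$, where $\mathcal G=\{(x,Sx/2):x\in\mathbb C^d\}$. The solution $(x^*,b/2)$ has norm at most $R$. The resolvent maps $(v,v')$ to $(x,Sx/2)$ with
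\[
x=(I+S^2/4)^{-1}(v+Sv'/2).
\]
This uses at most three queries: one for $Sv'$, and one for each factor $(I\pm\ii S/2)^{-1}$, the last of which also returns $Sx$. The residual is infinite outside $\mathcal G$. At $(x,Sx/2)$ it equals $\|P_{\mathcal G}C(x,Sx/2)\|$, which is at least
\[
\beta^{-1}\|(4I+S^2)^{-1}S^2(x-x^*)\|\ge\kappa^2\|x-x^*\|/(5\beta).
\]
\item[(c)] Let $Cx=S(Sx-b)/\beta$. This is a $\beta$-cocoercive gradient, and $\res(x)\ge\kappa^2\|x-x^*\|/\beta$.
\item[(d)] For $\omega=1$, let $Cx=\frac{\ii}{2\beta}(I+\ii S/2)^{-1}(Sx-b)$. The linear part of $\beta C$ is normal, and its eigenvalues $\phi$ satisfy ${\rm Re}\,\phi=|\phi|^2=s^2/(4+s^2)$ with $s\in E$. So $C$ is $\beta$-cocoercive, and $\res(x)\ge\kappa\|x-x^*\|/(3\beta)$.
\end{itemize}
By Lemma \ref{lemK} there is an absolute $c'>0$ such that, after $k$ calls and with probability at least $3/4$, the residual exceeds $c'L_BR/k$ in (a), $c'R/(\beta k^2)$ in (b) and (c), and $c'R/(\beta k)$ in (d). Every $k\ge1$ for which this quantity is at least $4\eps$ is insufficient. Taking the largest such $k$ gives the summands $L_BR/\eps$ and $\sqrt{R/(\beta\eps)}$ of $Q_A$, and the summand $(R/(\beta\eps))^\omega$ of $Q_C$. If there is no such $k$, the summand is $O(1)$ and Step 1 covers it.

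\emph{Step 3: the summand $\Lambda R/\eps$.} We use a shift operator, as in \cite{PR,Zhou}, and hide it by thresholds and random directions, as in \cite{WS}. Put $\ell=\Lambda/(2N)$ and $m=\lfloor\ell R/(6\eps)\rfloor$. If $m=0$, then $\Lambda R/\eps<12N$ and Step 1 applies. Otherwise let
\[
\eta=R/\sqrt m,\qquad\delta=\eta/(4m),\qquad\psi(s)=\min\{\max\{s-\delta,0\},\eta\}.
\]
Let $e_1,\dots,e_m$ be a uniformly random orthonormal family in $\mathbb R^d$. Independently, let $i_1,\dots,i_m$ be independent uniform labels in $\{1,\dots,N\}$. Let $\Pi$ be the projection onto the ball of radius $2R$ about the origin. Define $\phi_1(x)=\eta$ and $\phi_j(x)=\psi(\langle e_{j-1},\Pi x\rangle)$ for $j\ge2$, and set
\begin{equation}\label{chain}
B_ix=\ell\Big(\frac xN-\sum_{j:\,i_j=i}\phi_j(x)e_j\Big).
\end{equation}
Then $B=\ell(\Id-\mathcal T)$, where $\mathcal Tx=\sum_j\phi_j(x)e_j$ is nonexpansive. So $B$ is monotone, with Lipschitz constant at most $2\ell\le L_B$. By orthogonality and Minkowski's inequality, its Lipschitz constant in mean is at most $\ell(1+\sqrt N)\le L$. The point $\sum_j(\eta-(j-1)\delta)e_j$ is a zero of $B$ of norm at most $R$.

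We claim that
\begin{equation}\label{claim}
|\langle e_m,\Pi x\rangle|\le\delta\quad\Longrightarrow\quad\|Bx\|\ge\frac{3\ell R}{4m}>4\eps .
\end{equation}
If $\|x\|>2R$, this follows from $\|\mathcal Tx\|\le R$. Otherwise put $x_j=\langle e_j,x\rangle$ and $r_j=|x_j-\phi_j(x)|$. Then $\min\{x_j,\eta\}\ge\phi_j(x)-r_j$ and $\phi_{j+1}(x)\ge\min\{x_j,\eta\}-\delta$. Hence $\delta\ge x_m\ge\eta-(m-1)\delta-\sum_jr_j$, and so $\sum_jr_j\ge3\eta/4$. Now \eqref{claim} follows from the Cauchy--Schwarz inequality.

Let $k=\lfloor mN/32\rfloor$. We run the method against an idealized oracle that keeps a level $j$, initially $0$. On a query $(i,v)$, it first increases $j$ by one if $j<m$ and $i=i_{j+1}$. It then answers with \eqref{chain}, keeping only the terms of the sum whose index is at most the current level. If this run never stops, we give it the output $0$.

Call a query point or output $v$, produced at level $j$, \emph{good} if $|\langle e_l,\Pi v\rangle|\le\delta$ for all $l>j$. At a good query point $\phi_l(v)=0$ for $l\ge j+2$, so the idealized answer is the true answer. Given the labels, the vectors $e_1,\dots,e_j$ and the idealized run up to the choice of $v$, each $e_l$ with $l>j$ is uniform on the unit sphere of $\{e_1,\dots,e_j\}^\perp$. By Chebyshev's inequality, some point of the run fails to be good with probability at most $4R^2m(k+1)/((d-m)\delta^2)$. We choose $d$ so large that this is at most $1/8$.

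Until level $j$ is left, the answers do not involve $i_{j+1}$. So level $j$ is entered and then left within $N/16$ calls with probability at most $1/16$. Reaching level $m$ within $k$ calls requires this to happen for at least $m/2$ levels. By Markov's inequality, that has probability at most $1/8$.

Thus, with probability at least $3/4$, the true and idealized runs agree and end with a good output at a level below $m$. By \eqref{claim}, $k$ is insufficient. Finally, $k+1\ge mN/32$ and $mN\ge\Lambda R/(24\eps)$, which completes the proof.
\end{proof}

\section{An Application}\label{appl}

We evaluate the bounds of Theorem \ref{the1} on the test problem of \cite{FBHF,QZDR}. This is a comparison of guarantees; no numerical experiments were carried out.

\begin{exm}
Let $G$ and $D\in\mathbb R^{q\times d}$ be nonzero matrices, and consider
\[
\min_{x\in[0,1]^d}\ \tfrac12\|Gx-b\|^2\qquad\mbox{subject to}\qquad Dx\le0 .
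\]
Its optimality system has the form \eqref{PROB} in the variable $z=(x,u)$, with
\[
A=N_{[0,1]^d\times\mathbb R^q_+},\qquad B(x,u)=(D^\top u,-Dx),\qquad C(x,u)=(G^\top(Gx-b),0).
\]
A solution exists, because the feasible set is a nonempty polytope. The operator $C$ is the gradient of a convex function, $\beta=\|G\|^{-2}$, and $L_B=\|D\|$.

Split the matrix of $B$ into its $N=q+d$ columns. Sample them with probabilities proportional to their squared norms, and divide each sample by its probability. Then one may take $L=\sqrt2\|D\|_F$. Algorithm \ref{ALG} converges almost surely to the primal-dual solution nearest to the starting point. It reaches residual $\eps$ with, in expectation,
\begin{align*}
&O\big(1+\|G\|\sqrt{R/\eps}\big)&&\mbox{products with $G$ and $G^\top$,}\\
&O\big(q+d+\sqrt{q+d}\,\|D\|_FR/\eps\big)&&\mbox{accesses to a row or column of $D$,}\\
&O\big(1+\|D\|R/\eps+\|G\|\sqrt{R/\eps}\big)&&\mbox{projections.}
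\end{align*}
For a given $R$, the first count does not involve $D$, and the second does not involve $G$. Each earlier rate in Table \ref{tab} contains a term of order at least $\|G\|^2R/\eps$ in all three counts.
\end{exm}

\begin{thebibliography}{99}\small

\bibitem{AM} A. Alacaoglu, Y. Malitsky, Stochastic variance reduction for variational inequality methods, Conference on Learning Theory, PMLR 178 (2022), 778--816.

\bibitem{AZ} Z. Allen-Zhu, How to make the gradients small stochastically: even faster convex and nonconvex SGD, Advances in Neural Information Processing Systems 31 (2018).

\bibitem{BC} H. H. Bauschke, P. L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

\bibitem{FBHF} L. M. Brice\~no-Arias, D. Davis, Forward-backward-half forward algorithm for solving monotone inclusions, SIAM J. Optim. 28 (2018), 2839--2871.

\bibitem{CAD} X. Cai, A. Alacaoglu, J. Diakonikolas, Variance reduced Halpern iteration for finite-sum monotone inclusions, International Conference on Learning Representations (2024).

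\bibitem{COZ} Y. Cai, A. Oikonomou, W. Zheng, Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion, International Conference on Machine Learning, PMLR 235 (2024), 5312--5347.

\bibitem{CL} L. Chen, L. Luo, Near-optimal algorithms for making the gradient small in stochastic minimax optimization, J. Mach. Learn. Res. 25(387) (2024), 1--44.

\bibitem{Chewi} S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan, Query lower bounds for log-concave sampling, arXiv:2304.02599.

\bibitem{RandProx} L. Condat, P. Richt\'arik, RandProx: primal-dual optimization algorithms with randomized proximal updates, International Conference on Learning Representations (2023).

\bibitem{DEM} M. Derezi\'nski, E. N. Epperly, R. A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842.

\bibitem{KBS} D. Kovalev, A. Beznosikov, A. Sadiev, M. Persiianov, P. Richt\'arik, A. Gasnikov, Optimal algorithms for decentralized stochastic variational inequalities, Advances in Neural Information Processing Systems 35 (2022).

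\bibitem{KB} D. Kovalev, E. Borodich, On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: lower bounds and optimal algorithms, arXiv:2411.14601.

\bibitem{LO} G. Lan, Y. Ouyang, Mirror-prox sliding methods for solving a class of monotone variational inequalities, arXiv:2111.00996.

\bibitem{LZ} G. Lan, Y. Zhou, An optimal randomized incremental gradient method, Math. Program. 171 (2018), 167--215.

\bibitem{MYR} G. Malinovsky, K. Yi, P. Richt\'arik, Variance reduced ProxSkip: algorithm, theory and application to federated learning, arXiv:2207.04338.

\bibitem{ProxSkip} K. Mishchenko, G. Malinovsky, S. Stich, P. Richt\'arik, ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally!, International Conference on Machine Learning (2022).

\bibitem{Nem} A. S. Nemirovsky, Information-based complexity of linear operator equations, J. Complexity 8 (1992), 153--175.

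\bibitem{PR} J. Park, E. K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, International Conference on Machine Learning, PMLR 162 (2022), 17420--17457.

\bibitem{Pod} I. Podlipnova, I. Dorofeev, Y. Dorn, N. T. Nguyen, I. Fomin, A. Gasnikov, Optimal oracle complexity of saddle-point problems with nonlinear coupling, arXiv:2612.50851.

\bibitem{QTP} L. Qin, Y. Tang, J. Peng, Nonlinear forward-backward-half forward splitting with momentum for monotone inclusions, arXiv:2510.24489.

\bibitem{QZDR} L. Qin, Y. Zhang, Q.-L. Dong, M. Th. Rassias, Stochastic forward-backward-half forward splitting algorithm with variance reduction, arXiv:2312.00272.

\bibitem{TN} Q. Tran-Dinh, N. Nguyen-Trung, Unbiased and biased variance-reduced forward-reflected-backward splitting methods for stochastic composite inclusions, arXiv:2603.15576.

\bibitem{WS} B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives, Advances in Neural Information Processing Systems 29 (2016).

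\bibitem{ZCSL} S. Zhang, S. Choudhury, S. U. Stich, N. Loizou, Communication-efficient gradient descent-accent methods for distributed variational inequalities: unified analysis and local updates, International Conference on Learning Representations (2024).

\bibitem{Zhou} Q. Zhou, Optimal oracle complexity for finite-sum monotone inclusions, arXiv:2610.05038.

\end{thebibliography}

\end{document}
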